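# REWEIGHTED CONVEX AUGMENTATION IS MINIMAX OPTIMAL AT EVERY ARITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

SMOTE draws a real point and $K-1$ of its $k$ nearest neighbours and returns a random convex combination of them. For a $C^2$ density bounded below on a Lipschitz domain in dimension $d\ge3$, its synthetic distribution was recently shown to converge in $W_1$ at rate $n^{-2/(2d-1)}$ for pairs and $n^{-2/(d+2)}$ for $K\ge d$. We keep the nearest-neighbour tuples and the flat mixing weights, and change the probability with which each tuple is drawn. When these probabilities are computed from the sample by a convex program, the rate becomes $n^{-3/(d+4)}+n^{-2/d}$ for every $K\ge2$, under the same assumption and with no logarithmic factor. No estimator of any kind does better when the domain is unknown. The result extends to every smoothness $s>0$. On the torus we also find the best exponent available at each arity $K\le d$, which is $\min\{(s+1)/(2s+d),\,K/(d-K+1)\}$. The main step is an approximation theorem for mixtures of random simplices.

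## 1 INTRODUCTION

SMOTE (Chawla et al., 2002), simplicial SMOTE (Kachan et al., 2025) and mixup (Zhang et al., 2018) enlarge a data set by interpolating between its points. Their output stays in the convex hull of the data, and each synthetic point can be traced to a few real ones. Borderline-SMOTE (Han et al., 2005) and ADASYN (He et al., 2008) draw some tuples more often than others, in order to emphasise the class boundary. Recent theory covers the consistency of SMOTE (Kamalov et al., 2026), its behaviour at small $k$ (Sakho et al., 2024) and the risk of classifiers trained on its output (Ahmad et al., 2025; Xia & Klusowski, 2026).

The closest work is Anonymous (2027), which compares the synthetic distribution with the empirical measure, whose $W_1$ rate is $n^{-1/d}$ (Dudley, 1969; Fournier & Guillin, 2015). For a $C^2$ density bounded below on a bounded Lipschitz domain, its Theorem A gives tuned $k$-NN SMOTE the rate $n^{-2/(2d-\bar\kappa)}$, where $\bar\kappa=\min(K-1,d-2)$, with an extra logarithm at $K=d-1$. Its Theorem B shows that, on the torus, local schemes with equally weighted bases and a second-order bias cannot beat $n^{-2/(d+2)}$. Its Remark D.6 asks whether a data-driven choice of radius can pass that barrier.

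Unconstrained estimators do pass it. On a known cube the minimax rate for $s$-smooth densities is $n^{-(s+1)/(2s+d)}$ (Liang, 2021; Niles-Weed & Berthet, 2022), and Divol (2022) treats manifolds. These estimators use signed kernels that smooth in all directions. A mixture of segments between sample points has non-negative weights and lives on a one-dimensional set, so it could well be subject to a slower rate.

We show that on unknown Lipschitz domains it is not. We make three contributions.

**The minimax rate at every arity.** With data-driven tuple probabilities, $k$-NN SMOTE attains $n^{-(s+1)/(2s+d)}+n^{-2/d}$ for every $K\ge2$ and $d\ge3$ (Theorem A). At $s=2$ this improves the exponent of Anonymous (2027) for all $d$ and $K$, and pairs already beat the best rate proved there at any arity. No estimator improves on it (Theorem B).

**The price of arity and locality.** Using only $K$-tuples of $k$-nearest neighbours adds an error of at most $(k/n)^{1/d}k^{-\gamma_K+o(1)}$, with $\gamma_K$ given in (3). This exponent is sharp when $3K\le d+1$, which includes pairs in every dimension $d\ge5$. On the torus it determines the optimal exponent for all $s$, $d$ and $K$ (Corollary 3.1).

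**An approximation theorem.** Both statements rest on a bound for the distance from the population to the nearest mixture of sample simplices (Proposition 4.1). Approximation by segments with movable endpoints was studied by de Gournay et al. (2018). Here the vertices are random and only the masses are free.

## 2 SETUP

Fix $d\ge3$, $K\ge2$ and $s>0$. Let $X_1,\dots,X_n$ be i.i.d. from $\mu_0$, with empirical measure $\mu_n$, and put $\varepsilon=n^{-1/d}$. For a tuple $x=(x_1,\dots,x_K)$, let $\rho_x$ be the distribution of $\sum_jU_jx_j$ with $U\sim\mathrm{Dir}(1,\dots,1)$.

**Definition 2.1 (Weighted $k$-NN SMOTE).** Let $K-1\le k\le n-1$. A tuple is *admissible* if it consists of a sample point and $K-1$ distinct points among its $k$ nearest neighbours. A *selection* is a probability vector $\pi$ on the admissible tuples, which may depend on the sample. Its *synthetic distribution* is $\nu_\pi=\sum_x\pi_x\rho_x$.

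The uniform selection is ordinary $k$-NN SMOTE.

**Assumption 1 (Population).** For some $L\ge1$, $\mu_0$ has density $f\mathbf 1_\Omega$, where $\Omega\subset B(0,L)$ is open and the following hold.

(a) For $0<u\le1$, the points within distance $u$ of $\partial\Omega$ have volume at most $Lu$.

(b) For $y\in\partial\Omega$ and $0<u\le1$, both $B(y,u)\cap\Omega$ and $B(y,u)\setminus\bar\Omega$ contain a ball of radius $u/L$.

(c) $f$ is defined on $\mathbb R^d$ and $f\ge1/L$ on $\Omega$. Its derivatives of order at most $\ell:=\lceil s\rceil-1$ are bounded by $L$, and those of order $\ell$ are $(s-\ell)$-Hölder with constant $L$.

We write $\mathcal P$ for this class. Bounded Lipschitz domains satisfy (a) and (b), and a function in $C^2(\bar\Omega)$ on such a domain extends to $W^{2,\infty}(\mathbb R^d)$ (Stein, 1970, Chapter VI). Hence every population allowed in Theorem A of Anonymous (2027) lies in $\mathcal P$ with $s=2$ and some $L$. We write $\mathcal P_{\mathbb T}$ for the densities on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ that satisfy (c). On the torus, tuples are mixed in the chart centred at their first point.

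For a signed measure $\sigma$, put $\|\sigma\|=\sup\{|\sigma(g)|:\|g\|_\infty\le1,\ \mathrm{Lip}(g)\le1\}$. For positive measures of equal mass on a set of diameter $D$, duality gives

$$\|\nu-\nu'\|\le W_1(\nu,\nu')\le\max(1,D)\,\|\nu-\nu'\|.\tag{1}$$

We fit the selection to a piecewise polynomial pilot. Let $b_n$ be the largest power of two not exceeding $n^{-1/(2s+d)}$. For a dyadic cube $Q$ of side $D>\varepsilon$, let $D'$ be the largest power of two not exceeding $\sqrt{D\varepsilon}$. Call $Q$ *filled* if every dyadic cube of side $D'$ in the concentric cube $3Q$ contains a sample point.

**Definition 2.2 (Fitted selection).** Start from the dyadic cubes of side $b_n$. Repeatedly split into its $2^d$ children every cube that has side greater than $\varepsilon$ and is not filled. On the torus, split none. Call the final cubes *leaves*. Let $\Pi g$ equal, on each leaf $Q$, the $L^2(Q)$ projection $\Pi_Qg$ of $g$ onto polynomials of degree at most $\ell$. The *pilot* is the signed measure $\tilde\mu(g)=\mu_n(\Pi g)$. Set

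$$\hat\pi\in\arg\min_\pi\|\nu_\pi-\tilde\mu\|,\qquad\hat\nu=\nu_{\hat\pi},\tag{2}$$

taking the minimiser of least Euclidean norm.

Problem (2) is a finite-dimensional convex program. It uses the sample, $K$, $k$ and $s$, and needs no knowledge of $\Omega$, $f$ or $L$. Below, $c$ and $C$ are positive constants that depend only on $d,K,s,L$ and on the exponents fixed in each statement.

## 3 MAIN RESULTS

The arity enters through

$$\gamma_K=\min\Big\{\frac12,\frac K{d-K+1}\Big\}\quad(K\le d),\qquad\gamma_K=\frac12\quad(K>d).\tag{3}$$

Put

$$r=\min\Big\{\frac{s+1}{2s+d},\frac2d\Big\},\qquad\theta_*=\frac{dr-1}{d\gamma_K-1}.$$

We have $1/d<r<\gamma_K$, because $(s+1)/(2s+d)<1/2$ and, for $K\le d$, $2/d<K/(d-K+1)$. Therefore $0<\theta_*<1$.

**Theorem A (Reweighted convex augmentation).** *Let $\gamma<\gamma_K$ and $K-1\le k\le n-1$.*

*(i) For every $\mu_0\in\mathcal P$,*

$$\mathbb EW_1(\hat\nu,\mu_0)\le C\Big(n^{-\frac{s+1}{2s+d}}+n^{-\frac2d}+(k/n)^{1/d}k^{-\gamma}\Big).\tag{4}$$

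*(ii) For every $\mu_0\in\mathcal P_{\mathbb T}$, (4) holds without the term $n^{-2/d}$.*

*(iii) If $\theta\in(\theta_*,1)$ and $k\ge n^\theta$, then $\sup_{\mu_0\in\mathcal P}\mathbb EW_1(\hat\nu,\mu_0)\le Cn^{-r}$.*

In (iii) one may take $k/n\to0$, so the scheme can be kept local. The conclusion also holds for every larger $k$, so $k$ need not be balanced against a bias. Table 1 compares the exponents.

Table 1: Proved rate exponents for $s=2$. Rows two and three are from Anonymous (2027). Bold rows are minimax.

| | $d=3$ | 4 | 6 | 8 | 10 | 20 | rule |
|---|---|---|---|---|---|---|---|
| empirical measure | .333 | .250 | .167 | .125 | .100 | .050 | $1/d$ |
| uniform, $K=2$ | .400 | .286 | .182 | .133 | .105 | .051 | $2/(2d-1)$ |
| uniform, $K\ge d$ | .400 | .333 | .250 | .200 | .167 | .091 | $2/(d+2)$ |
| fitted, any $K\ge2$ | **.429** | **.375** | **.300** | **.250** | **.200** | **.100** | $\min\{3/(d+4),2/d\}$ |
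| fitted, torus, $K\ge3$ | **.429** | **.375** | **.300** | **.250** | **.214** | **.125** | $3/(d+4)$ |

Each term of (4) has a counterpart in the next theorem.

**Theorem B (Lower bounds).** *(i) Let $L\ge L_0(d,s)$. Every estimator $\nu_n$ with values in the probability measures satisfies*

$$\sup_{\mu_0\in\mathcal P}\mathbb EW_1(\nu_n,\mu_0)\ge cn^{-r},\qquad\sup_{\mu_0\in\mathcal P_{\mathbb T}}\mathbb EW_1(\nu_n,\mu_0)\ge cn^{-\frac{s+1}{2s+d}}.$$

*(ii) Let $K\le d$ and $\mu_0\in\mathcal P\cup\mathcal P_{\mathbb T}$. Almost surely, every probability measure $\nu$ carried by the admissible simplices satisfies*

$$W_1(\nu,\mu_0)\ge c\,(k/n)^{1/d}k^{-K/(d-K+1)}.$$

Part (i) combines the known bound for smooth densities (Niles-Weed & Berthet, 2022) with a boundary perturbation of the kind used in support estimation (Korostelev & Tsybakov, 1993). Part (ii) adapts the covering argument of Anonymous (2027, Proposition C.10). What is new is that convex augmentation attains these bounds.

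When $3K\le d+1$, part (ii) matches the exponent of the last term of (4), and the rate $n^{-r}$ requires $k\ge cn^{\theta_*}$. For pairs with $s=2$ and $d\ge8$, the threshold is $\theta_*=(d-1)/(d+1)$. Part (ii) allows arbitrary mixing weights, so in this range flat weights lose nothing in the exponent.

**Corollary 3.1 (The best exponent at each arity).** *Let $k=n-1$ and $L\ge L_0$. With the infimum taken over all selection rules of arity $K$,*

$$\inf_\pi\sup_{\mu_0\in\mathcal P_{\mathbb T}}\mathbb EW_1(\nu_\pi,\mu_0)=n^{-\min\{\frac{s+1}{2s+d},\,\gamma_K\}+o(1)}.$$

*If $\gamma_K>(s+1)/(2s+d)$, the left side is of exact order $n^{-(s+1)/(2s+d)}$.*

For $s=2$, triples are thus minimax on the torus in every dimension. Pairs are minimax there for $d\le10$ and cannot be for $d\ge12$.

**Corollary 3.2 (A finite training set).** *In the setting of Theorem A(iii), add $N\ge n^{dr}$ independent draws from $\hat\nu$ to the real sample. The empirical measure of the $n+N$ points is within $Cn^{-r}$ of $\mu_0$ in expected $W_1$. In particular, $N=n^2$ always suffices.*

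**Proof ideas.** As in Niles-Weed & Berthet (2022), we project a signed estimator onto a set of probability measures. By (2) and the triangle inequality,

$$\|\hat\nu-\mu_0\|\le2\underbrace{\|\tilde\mu-\mu_0\|}_{\text{pilot error}}+\underbrace{\min_\pi\|\nu_\pi-\mu_0\|}_{\text{approximation error}}.\tag{5}$$

Dyadic chaining bounds the pilot error (Section C). The difficulty lies in the approximation error. To bound it we may construct a selection that depends on $\mu_0$, since (5) transfers its accuracy to $\hat\pi$.

## 4 THE APPROXIMATION ERROR

**Proposition 4.1 (Approximation by sample simplices).** *For $\gamma<\gamma_K$ and $\mu_0\in\mathcal P$,*

$$\mathbb E\min_\pi\|\nu_\pi-\mu_0\|\le C\big((k/n)^{1/d}k^{-\gamma}+n^{-(s+1)/d}+n^{-2/d}\big).$$

*For $\mu_0\in\mathcal P_{\mathbb T}$ the last term is absent.*

We describe the construction for pairs. The proof is in Sections A and B.

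**Where equal probabilities lose.** Join $m$ points of a ball in all pairs. The segments that leave a point $z$ form a *star*, whose mean density blows up like $|y-z|^{1-d}$. In the decomposition of Hoeffding (1948), the stars make up the first-order term. The second-order term already has the size that Proposition 4.1 asks for, so only the stars need to be removed.

**Cancelling the stars.** Many other segments pass close to $z$, and lowering their weights offsets the star. The required change is a filtered back-projection, as in the inversion of the Radon transform (Helgason, 1999). At resolution $t$ its relative size is $(mt^{d-1})^{-1/2}$. The weights therefore stay positive almost down to $t=m^{-1/(d-1)}$, and the uncancelled cores of the stars cost $t^2$. The correcting segments have stars of their own, so we use a bounded number of batches of decreasing mass.

**From a ball to the population.** We write $\mu_0$ exactly as a sum of non-negative smooth bumps, with small bumps near the boundary and for the fine detail of $f$. Each bump is a high power of a smooth function, which lets us deconvolve it while keeping it almost non-negative. For $d\ge5$ we have $\gamma_K>2/d$, so the errors of the boundary layers form a geometric series and no logarithm appears.

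## 5 LIMITATIONS AND CONCLUSION

Theorem A concerns the fitted selection and makes no new claim about uniform SMOTE. The program (2) has up to $nk^{K-1}$ variables and takes $s$ as an input. We bound the expected error only, with no analogue of the deviation inequality of Anonymous (2027), and we do not track constants. The term $n^{-2/d}$ is a worst case over domains. For $3K>d+1$ we do not claim that the dependence on $k$ is sharp.

Within these limits, restricting a generator to flat convex combinations of neighbouring sample points costs nothing in the minimax $W_1$ rate on unknown Lipschitz domains, even for pairs.

## REPRODUCIBILITY STATEMENT

The paper has no experiments. All proofs are in the appendix.

## APPENDIX

Section A proves the approximation bound for uniform points in a ball, and Section B deduces Proposition 4.1. Section C treats the pilot. Section D proves the theorems and corollaries.

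We use twice the following consequence of testing against $g=1$. If $\nu$ and $\Psi\ne0$ are positive measures, then

$$\Big\|\frac\nu{\nu(1)}-\frac\Psi{\Psi(1)}\Big\|\le\frac{2\|\nu-\Psi\|}{\Psi(1)}.\tag{6}$$

When $\nu=0$, this holds with any probability measure in place of $\nu/\nu(1)$.

## A SIMPLICES ON UNIFORM POINTS

**Proposition A.1.** *Let $0<\gamma<\gamma_K$. There are $R$, $C$ and an integer $C_*$, depending only on $d,K,\gamma$, such that for each $m\ge2$ some deterministic probability measure $\Psi$ on $B=B(0,R)$ has the following property. Given $C_*m$ independent uniform points of $B$, there is a mixture $\nu$ of measures $\rho_x$, each $x$ consisting of $K$ distinct points among them, with $\mathbb EW_1(\nu,\Psi)\le Cm^{-\gamma}$.*

By (1) and (6), it suffices to find a deterministic positive measure $\Psi$ on $B$ of mass at least $c$, and a non-negative combination $\nu$ of the $\rho_x$, with $\mathbb E\|\nu-\Psi\|\le Cm^{-\gamma}$.

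### A.1 Weighted tuples

Put $\kappa=K-1$. To a tuple $x$ attach the $d\times\kappa$ matrix $v$ with columns $x_j-x_1$, $j\ge2$. Fix a smooth probability density $\beta$ on such matrices that is invariant under $v\mapsto Ov$ for orthogonal $O$, and is supported where all $\min(d,\kappa)$ singular values lie in $[1,2]$. Write $\beta(x)=\beta(v)$, and call $x$ *regular* if $\beta(x)>0$. A regular simplex lies within distance $2$ of $x_1$.

A *batch* consists of $K$ independent groups of $m$ uniform points of $B$. For a bounded function $w$ on tuples such that $w\beta$ vanishes outside $B^K$, put

$$Tw=\int w(x)\beta(x)\rho_x\,dx,\qquad\hat Tw=\frac{|B|^K}{m^K}\sum_xw(x)\beta(x)\rho_x,$$

where the sum is over the tuples with $x_j$ in group $j$ for every $j$. Then $\mathbb E\hat Tw=Tw$.

**The case $K>d$.** For regular $x$ the measure $\rho_x$ has a density bounded by $C$. Take $R=3$ and $w=\mathbf 1\{|x_1|<1\}$. Two terms of $\hat Tw$ are independent unless they share a point, and a fraction at most $K/m$ of the pairs of terms do. Thus $\mathbb E\|\hat Tw-Tw\|_{L^2}^2\le C/m$, which proves Proposition A.1 in this case.

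From now on $K\le d$, and $q=d-\kappa\ge1$. For regular $x$ we have $\rho_x\le\kappa!\,\mathcal H^\kappa|_{\mathrm{aff}(x)}$, where $\mathrm{aff}$ is the affine span and $\mathcal H^\kappa$ is Hausdorff measure. Let $\Delta_j$ be $|B|$ times the empirical measure of group $j$, minus Lebesgue measure on $B$. Expanding the product of the $K$ empirical measures gives the Hoeffding decomposition

$$\hat Tw-Tw=\sum_{\emptyset\ne J\subset\{1,\dots,K\}}T_Jw,\qquad T_Jw=\int\Big(\int w(x)\beta(x)\rho_x\,dx_{J^c}\Big)\prod_{j\in J}\Delta_j(dx_j).\tag{7}$$

### A.2 Terms of order at least two

Let $2\le p\le K$. Call a signed measure $\sigma$ on $B$ *$(p,A)$-pinned* if, for some $(p-1)$-dimensional affine plane $P$ that meets $B$,

$$|\sigma|\le A\,\mathrm{dist}(y,P)^{-q}\,dy\quad(p<K),\qquad|\sigma|\le A\,\mathcal H^\kappa|_P\quad(p=K).$$

**Lemma A.2 (Planes through fixed points).** *Let $z_1,\dots,z_p\in B$ be affinely independent. A signed measure $\sigma$ on $B$ with $|\sigma|\le\int_{B^{K-p}}\mathcal H^\kappa|_{\mathrm{aff}(z,y)}\,dy$ is $(p,C)$-pinned, with $P=\mathrm{aff}(z)$.*

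*Proof.* For $p=K$ this is the definition. For $p<K$, enlarge the domain of integration to $B(z_1,2R)^{K-p}$. The resulting measure is invariant under translations along $P$ and under the isometries that fix $P$ pointwise. It is therefore determined by its mass on the products of a unit cube of $P$ with a centred ball of radius $u$ in $P^\perp$. Every $\kappa$-plane containing $P$ gives this set the same mass, a constant times $u^{K-p}$. The density $\mathrm{dist}(\cdot,P)^{-q}$ also gives it a constant times $u^{d-p+1-q}=u^{K-p}$, so the two measures are proportional. □

**Lemma A.3 (Averages of pinned measures).** *Let $\sigma(z_1,\dots,z_p)$ be a measurable family of $(p,A)$-pinned measures, and let $\Delta_1,\dots,\Delta_p$ come from independent groups. Then*

$$\mathbb E\Big\|\int\sigma\,d\Delta_1\cdots d\Delta_p\Big\|\le CA(\log m)^2m^{-\gamma_K}.$$

*Proof.* Assume $A=1$, and put $q_p=d-p+1$ and $\tau=m^{-p/q_p}$.

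*Step 1: smoothing near the plane.* Obtain $\sigma^\tau$ from $\sigma$ by convolving the part within distance $\tau$ of $P$ with the uniform distribution on $B(0,\tau)$. That part has total variation at most $C\tau^{K-p}$, of which at most $C\tau^\kappa$ lies in any ball of radius $\tau$. Hence

$$\|\sigma-\sigma^\tau\|\le C\tau^{K-p+1},\qquad|\sigma^\tau|\le C(\tau+\mathrm{dist}(y,P))^{-q}\mathbf 1_{B'}(y)\,dy,$$

where $B'=B(0,R+1)$. Each $\Delta_j$ has total variation at most $2|B|$, so replacing $\sigma$ by $\sigma^\tau$ costs at most $C\tau^{K-p+1}$.

*Step 2: energy.* We use the Newtonian energy, as does Anonymous (2027, Proposition C.8). Let $\|\sigma\|_H^2=\iint|y-y'|^{2-d}\sigma(dy)\sigma(dy')$. This is a constant multiple of $\int|\hat\sigma(\xi)|^2|\xi|^{-2}d\xi$, so $\|\cdot\|_H$ is a Hilbert norm. For measures on $B'$ we have $\|\sigma\|\le C\|\sigma\|_H$, because a test function multiplied by a fixed cutoff has its gradient bounded in $L^2$.

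For $\tau\le\varrho\le C$, let $P_\varrho$ be the set of points of $B'$ within distance $\varrho$ of $P$. It has volume at most $C\varrho^{q_p}$, and it meets a ball of radius $u$ in volume at most $C\min(u^d,\varrho^{q_p}u^{d-q_p})$. Summing over dyadic $u$ gives $\int_{P_\varrho}|y-y'|^{2-d}dy'\le C(\varrho^2+\varrho^{q_p})\log m$ for $y\in B'$. Therefore

$$\|\mathbf 1_{P_\varrho}\|_H\le C(\varrho^{1+q_p/2}+\varrho^{q_p})\sqrt{\log m}.$$

The density of $|\sigma^\tau|$ is at most $C\sum_\varrho\varrho^{-q}\mathbf 1_{P_\varrho}$, over the $O(\log m)$ values $\varrho=\tau,2\tau,\dots$. The energy kernel is positive and $q_p-q=K-p$, so

$$\|\sigma^\tau\|_H\le C(\log m)^{3/2}\big(1+\tau^{K-p+1-q_p/2}\big).$$

*Step 3: variance.* Apply the variance formula for an i.i.d. mean in a Hilbert space to one group at a time. This gives $\mathbb E\|\int\sigma^\tau d\Delta_1\cdots d\Delta_p\|_H^2\le Cm^{-p}\sup\|\sigma^\tau\|_H^2$. Since $m^{-p/2}\tau^{-q_p/2}=1$, the expectation in the lemma is at most

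$$C(\log m)^2\big(m^{-p/2}+m^{-p(K-p+1)/q_p}\big).$$

It remains to check that $p(K-p+1)-\gamma_Kq_p\ge0$. This expression is concave in $p$. At $p=K$ it equals $K-\gamma_Kq\ge0$. At $p=2$ it equals $(K-\gamma_Kq)+(K-2)(1-\gamma_K)\ge0$. □

### A.3 A local inversion formula

Let $U'$ be uniform on the weight vectors whose coordinates are all at least $1/(2K)$, and let $\rho'_x$ be the distribution of $\sum_jU'_jx_j$. With $V\sim\beta$, $U$ and $U'$ independent, put $W=(U_j-U'_j)_{j\ge2}$, and let $M$ be the distribution of $VW$. For a continuous function $H$ of compact support,

$$\int\rho'_x(H)\,\beta(x)\rho_x\,dx=M*H.\tag{8}$$

To see this, test against a function and change variables from $x_1$ to $\sum_jU'_jx_j$, with $v$, $U$ and $U'$ fixed. We write $\varphi_u=u^{-d}\varphi(\cdot/u)$.

**Lemma A.4.** *There are a distribution $\Gamma$ supported in $B(0,1)$ and a function $E\in C_c^\infty$ with $M*\Gamma=\delta_0-E$. For $\varphi\in C^\infty$ supported in $\bar B(0,4)$ and $0<u\le1$,*

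$$|\Gamma*\varphi_u(y)|\le C_\varphi(u+|y|)^{-d-\kappa},$$

*where $C_\varphi$ depends on $\varphi$ only through bounds on finitely many derivatives.*

*Proof.* The first row of $V$ has a density $\beta_1\in C_c^\infty(\mathbb R^\kappa)$. Since $\kappa<d$, every $d\times\kappa$ matrix can be rotated to have first row zero, so $\beta_1(0)>0$. The density $p_W$ of $W$ is bounded and equals $\kappa!$ near the origin. By rotation invariance, for every $A>0$,

$$\hat M(\xi)=\int p_W(w)\hat\beta_1(|\xi|w)\,dw=c_0|\xi|^{-\kappa}+O(|\xi|^{-A})\qquad(|\xi|\to\infty),$$

where $c_0=\kappa!(2\pi)^\kappa\beta_1(0)>0$.

A dyadic partition of unity gives a smooth function $\alpha_0$, supported in an annulus, such that $\alpha(\xi)=\sum_{j\ge0}2^{j\kappa}\alpha_0(2^{-j}\xi)$ equals $|\xi|^\kappa/c_0$ for large $|\xi|$. Its inverse Fourier transform is $\check\alpha=\sum_j2^{j(d+\kappa)}\check\alpha_0(2^j\cdot)$. Away from the origin this is smooth and bounded by $C|y|^{-d-\kappa}$, and it decays rapidly at infinity with all its derivatives.

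Let $\Gamma$ be $\check\alpha$ times a smooth cutoff that is supported in $B(0,1)$ and equals one near the origin. Then $\hat\Gamma-\alpha$ is a Schwartz function. Thus $E=\delta_0-M*\Gamma$ has compact support and a rapidly decreasing Fourier transform, so $E\in C_c^\infty$.

For $|y|\ge8u$, the last claim follows from the bound on $\check\alpha$. For $|y|<8u$, it follows from $\|\Gamma*\varphi_u\|_\infty\le C\int(1+|\xi|)^\kappa|\hat\varphi(u\xi)|\,d\xi\le C_\varphi u^{-d-\kappa}$. □

### A.4 Proof of Proposition A.1 for $K\le d$

Choose $\eta\in(0,1/3)$ with $(1-3\eta)\gamma_K\ge\gamma$, and put

$$\lambda=m^{-\eta},\qquad t=m^{-(1-3\eta)/q},\qquad I=\lceil1/\eta\rceil,\qquad R=10I+3.$$

Then $t^K\le m^{-\gamma}$. Take independent batches $0,\dots,I$, indicated by superscripts, so that $C_*=K(I+1)$. Let $\chi_i(x)\in[0,1]$ be a smooth function of $x_1$ alone, equal to one for $|x_1|\le10i$ and supported in $|x_1|<10i+1$. In Steps 1–4 we fix $i<I$.

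**Step 1: the stars.** For $j\le K$, let $S_{j,z}$ be the integral of $\chi_i(x)\beta(x)\rho_x$ over all vertices except $x_j=z$. Then $T^i_{\{j\}}\chi_i=\int S_{j,z}\,\Delta^i_j(dz)$, and $S_{j,z}=0$ for $|z|>10i+3$.

Write $\sum_lU_lx_l=z+u\sum_{l\ne j}\tilde U_l(x_l-z)$. Here $u=1-U_j$ has density $\kappa u^{\kappa-1}$ on $[0,1]$, and $\tilde U$ is an independent flat Dirichlet vector. Hence

$$S_{j,z}=\int_0^1\kappa u^{\kappa-1}(\varphi_{j,z})_u(\cdot-z)\,du,$$

where $\varphi_{j,z}$ is the density of the image of $\chi_i\beta\prod_{l\ne j}dx_l$ under $\sum_{l\ne j}\tilde U_l(x_l-z)$, averaged over $\tilde U$. It is supported in $\bar B(0,4)$. Its derivatives are bounded uniformly in $z$, as one sees by changing variables in a vertex $x_l$ with $\tilde U_l\ge1/\kappa$.

Define $S^t_{j,z}$ by replacing $(\varphi_{j,z})_u$ with $(\varphi_{j,z})_{\max(u,t)}$. This moves a mass of at most $Ct^\kappa$ by at most $8t$, so

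$$\|S_{j,z}-S^t_{j,z}\|\le Ct^K.\tag{9}$$

The function $H_{j,z}=\Gamma*S^t_{j,z}$ is supported in $\bar B(z,5)$. By Lemma A.4,

$$|H_{j,z}(y)|\le C\int_0^1u^{\kappa-1}(u+t+|y-z|)^{-d-\kappa}du\le C(t+|y-z|)^{-d}.\tag{10}$$

**Step 2: the correcting weight.** Define, from batch $i$,

$$\phi_i(x)=\sum_j\int\rho'_x(H_{j,z})\,\Delta^i_j(dz).$$

If $x$ is regular and $\rho'_x(H_{j,z})\ne0$, then $|x_1|\le10i+10$. So $\chi_{i+1}=1$ wherever $\phi_i\beta\ne0$. By (8) and Lemma A.4,

$$T\phi_i=\sum_j\int(S^t_{j,z}-E*S^t_{j,z})\,\Delta^i_j(dz).$$

The functions $E*S^t_{j,z}$ are uniformly bounded and supported in a fixed ball, so their integral against $\Delta_j^i$ has expected $L^2$ norm at most $Cm^{-1/2}$. With (9), this gives

$$\mathbb E\Big\|\sum_jT^i_{\{j\}}\chi_i-T\phi_i\Big\|\le C(t^K+m^{-1/2})\le Cm^{-\gamma}.\tag{11}$$

**Step 3: the correction is small.** For regular $x$, integrating (10) over $\mathrm{aff}(x)$ gives

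$$|\rho'_x(H_{j,z})|\le C\big(t+\mathrm{dist}(z,\mathrm{aff}(x))\big)^{-q}.$$

The right side is at most $Ct^{-q}$. The integral of its square over $z\in B$ is also at most $Ct^{-q}$, because $\mathrm{aff}(x)$ has codimension $q$. Bernstein's inequality gives

$$\mathbb P(|\phi_i(x)|>\lambda)\le2K\exp(-cmt^q\lambda^2)=2K\exp(-cm^\eta).$$

Since always $|\phi_i(x)|\le Ct^{-q}\le Cm$,

$$\int\beta(x)\,\mathbb E\big[|\phi_i(x)|\mathbf 1\{|\phi_i(x)|>\lambda\}\big]dx\le C/m.\tag{12}$$

**Step 4: sampling the correction on the next batch.** We show that

$$\mathbb E\|\hat T^{i+1}\phi_i-T\phi_i\|\le C(\log m)^3m^{-\gamma_K},\tag{13}$$

by bounding each term of (7).

Let $|J|=K$. Given batch $i$, the measure $\phi_i\mathbf 1\{|\phi_i|\le\lambda\}\beta\rho_x$ is $(K,C)$-pinned, and Lemma A.3 applies. The rest of $\phi_i$ contributes an expected total variation of at most $C/m$, by (12) and the independence of the batches.

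Let $1\le|J|<K$. Then

$$T_J^{i+1}\phi_i=\sum_j\int\Sigma_j(z,x_J)\,\Delta^i_j(dz)\prod_{l\in J}\Delta^{i+1}_l(dx_l),\qquad\Sigma_j(z,x_J)=\int\rho'_x(H_{j,z})\beta(x)\rho_x\,dx_{J^c}.$$

Choose $l_0\notin J$. For fixed $U'$, change variables from $x_{l_0}$ to $y=\sum_lU'_lx_l$. This gives

$$\Sigma_j(z,x_J)=\int H_{j,z}(y)\Lambda(y,x_J)\,dy,\qquad\Lambda(y,x_J)=\mathbb E_{U'}\int(U'_{l_0})^{-d}\beta(x)\rho_x\,dx_{J^c\setminus\{l_0\}}.$$

Replacing $x_{l_0}$ by $y$ preserves the affine span and the affine independence of a regular tuple. Also $U'_{l_0}\ge1/(2K)$, and all vertices lie in $B$ when $H_{j,z}(y)\ne0$. For such $y$, Lemma A.2 shows that $\Lambda(y,x_J)$ is $(p,C)$-pinned, with $p=|J|+1$ and $P=\mathrm{aff}(y,x_J)$.

Now put $y=z+y'$. For each fixed $y'$, (10) shows that $H_{j,z}(z+y')\Lambda(z+y',x_J)$ is a $(p,C(t+|y'|)^{-d})$-pinned family in the $p$ variables $(z,x_J)$. These variables belong to independent groups. Apply Lemma A.3 and integrate over $y'$, using $\int_{|y'|\le5}(t+|y'|)^{-d}dy'\le C\log m$. This proves (13).

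**Step 5: assembly.** Put

$$\nu=\hat T^0\chi_0+\sum_{i<I}\lambda^i\,\hat T^{i+1}\big[(\lambda\chi_{i+1}-\phi_i)_+\big],\qquad\Psi=\sum_{i\le I}\lambda^i\,T\chi_i.$$

The measure $\nu$ is a non-negative combination of the $\rho_x$. The measure $\Psi$ is deterministic and has mass at least $c$. By Step 2 and (12), removing the positive parts changes $\nu$ by an expected total variation of at most $C/m$. After their removal, $\nu-\Psi$ equals

$$\sum_{i<I}\lambda^i\Big[\sum_{|J|\ge2}T^i_J\chi_i+\Big(\sum_jT^i_{\{j\}}\chi_i-T\phi_i\Big)-\big(\hat T^{i+1}\phi_i-T\phi_i\big)\Big]+\lambda^I(\hat T^I\chi_I-T\chi_I).$$

In the bracket, Lemmas A.2 and A.3 bound the first term, (11) the second and (13) the third. The final term has norm at most $C\lambda^I\le C/m$. As $\gamma<\gamma_K$, we obtain $\mathbb E\|\nu-\Psi\|\le Cm^{-\gamma}$. □

## B PROOF OF PROPOSITION 4.1

The claim gets stronger as $\gamma$ increases, so we may assume that $a:=d\gamma$ satisfies $a>1$ and $a\notin\{2,s+1\}$. Fix $a'\in(a,d\gamma_K)$ and put

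$$h=c_1(k/n)^{1/d},\qquad\omega(D)=\varepsilon\min\{1,(\varepsilon/D)^{a-1}\}.$$

Here $c_1\le1/12$ is small enough that $nL|B(0,3h)|\le k/6$, and it is reduced once more below. The function $\omega$ is non-increasing, $\omega(D/2)\le C\omega(D)$, and $\omega(h)\le C(k/n)^{1/d}k^{-\gamma}$. On the torus, read $\Omega=\mathbb T^d$ and $\mathrm{dist}(\cdot,\partial\Omega)=\infty$. Balls of radius at most $3h$ are then Euclidean.

Let $\mathcal E(\sigma)$ be the $\|\cdot\|$-distance from $\sigma$ to the cone of non-negative combinations of the $\rho_x$ with $x$ admissible. The functional $\mathcal E$ is subadditive, positively homogeneous and 1-Lipschitz. By (6), $\min_\pi\|\nu_\pi-\mu_0\|\le2\mathcal E(\mu_0)$.

**A crude bound.** For $y\in\Omega$, let $R_K(y)$ be the distance to the $K$-th nearest sample point. The sample point nearest to $y$ and its $K-1$ nearest neighbours lie within $3R_K(y)$ of $y$, so $\mathcal E(\delta_y)\le3R_K(y)$. Assumption 1 gives $\mu_0(B(y,u))\ge cu^d$ for $u\le\operatorname{diam}\Omega$, and hence $\mathbb P(R_K(y)>u)\le Ce^{-cnu^d}$. It follows that, for every deterministic positive measure $\sigma$ on $\Omega$,

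$$\mathbb ER_K(y)^2\le C\varepsilon^2,\qquad\mathbb E\,\mathcal E(\sigma)\le C\varepsilon\,\sigma(\Omega).\tag{14}$$

**Lemma B.1 (One ball).** *For $0<\delta\le h$ there is a deterministic probability measure $\Psi^\delta$ on $B(0,\delta)$ whose translates satisfy $\mathbb E\,\mathcal E(\Psi^\delta(\cdot-y))\le C\delta(\varepsilon/\delta)^{a'}$ whenever $B(y,\delta)\subset\Omega$.*

*Proof.* Put $p_\delta=|B(0,\delta)|/L$ and $m=\lfloor np_\delta/(2C_*)\rfloor$, with $C_*$ from Proposition A.1 at the exponent $a'/d$. If $m<2$, then $\delta\le C\varepsilon$, and (14) proves the claim for any $\Psi^\delta$. Otherwise, let $\Psi^\delta$ be the measure of Proposition A.1, rescaled to $B(0,\delta)$.

The measure $\mu_0$ is a mixture in which the uniform distribution on $B(y,\delta)$ has weight $p_\delta$. Generate the sample through this mixture. By Chernoff's bound, at least $C_*m$ points come from the uniform component, except with probability $e^{-cn\delta^d}$. Given the component labels, these points are independent and uniform. Proposition A.1 builds from them a mixture within $C\delta m^{-a'/d}\le C\delta(\varepsilon/\delta)^{a'}$ of $\Psi^\delta(\cdot-y)$ in expected $W_1$.

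Its tuples are admissible if $B(y,3\delta)$ contains fewer than $k$ sample points. By the choice of $c_1$, this fails with probability at most $2^{-k}\le e^{-cn\delta^d}$. On the two exceptional events, use $\mathcal E(\Psi^\delta(\cdot-y))\le\delta+3R_K(y)$. By (14) and the Cauchy–Schwarz inequality they contribute at most $C\delta e^{-cn\delta^d}\le C\delta(\varepsilon/\delta)^{a'}$. □

Put $\eta=1-a/a'$ and fix an integer $N\ge a/\eta$. The next proof uses iterated bias correction, known as twicing (Stuetzle & Mittal, 1979). Taking an $N$-th power controls the negative part that it creates.

**Lemma B.2 (One bump).** *Let $D\le h$ and $B(y_0,2D)\subset\Omega$. Let $\zeta\ge0$ be smooth and supported in the unit ball, with $\|\zeta\|_{C^N}\le A$. Then $F(y)=\zeta((y-y_0)/D)^N$ satisfies $\mathbb E\,\mathcal E(F)\le C_AD^d\omega(D)$.*

*Proof.* For $D\le\varepsilon$ this is (14). Let $D>\varepsilon$ and $\zeta\not\equiv0$, and put $\vartheta=(\varepsilon/D)^\eta/N$ and $\delta=\vartheta D$. Work in the coordinates $(y-y_0)/D$. Let $\mathsf P$ be convolution with $\Psi^\delta$, which in these coordinates is carried by $B(0,\vartheta)$. Put

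$$G=\sum_{j=0}^{N-1}(\mathrm{Id}-\mathsf P)^j\zeta^N,\qquad\text{so that}\qquad\mathsf PG=\zeta^N-(\mathrm{Id}-\mathsf P)^N\zeta^N,\qquad\int G=\int\zeta^N.$$

For $j\le N$, the derivatives of $\zeta^N$ of order $j$ are at most $C\zeta^{N-j}$. The operator $(\mathrm{Id}-\mathsf P)^j$ averages differences of order $j$ with steps of length at most $\vartheta$. Therefore

$$|(\mathrm{Id}-\mathsf P)^j\zeta^N|\le C\vartheta^j(\zeta+\vartheta)^{N-j}.$$

It follows that $G\ge\zeta^N-C\vartheta(\zeta+\vartheta)^{N-1}\ge-C'\vartheta^N$, since the middle expression is non-negative once $\zeta$ exceeds a constant multiple of $\vartheta$.

Let $G'=G_+\int G/\int G_+$. Then $\mathsf PG'$ and $\zeta^N$ have equal mass, are carried by $B(0,2)$, and differ by at most $C\vartheta^N$ in $L^1$. In the original coordinates, their $W_1$ distance is at most $CD^{d+1}\vartheta^N$. Moreover, $\mathsf PG'$ is a non-negative mixture, of mass at most $CD^d$, of translates to which Lemma B.1 applies. Hence

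$$\mathbb E\,\mathcal E(F)\le CD^d\big(D\vartheta^N+\delta(\varepsilon/\delta)^{a'}\big)\le CD^{d+1}(\varepsilon/D)^a,$$

because $N\eta\ge a$ and $a'(1-\eta)=a$. The right side is $CD^d\omega(D)$. □

We now decompose $\mu_0$ into such bumps.

**Step 1: positive layers.** Let $\psi\in C_c^\infty$ have integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$, and put $f_b=f*\psi_b$. Subtracting a Taylor polynomial of $f$ gives $\|f_b-f\|_\infty\le Cb^s$ and $\|\nabla^j(f_b-f_{2b})\|_\infty\le C_jb^{s-j}$ for every $j\ge0$. For $b=h/2,h/4,\dots$, put

$$F_b=f_b-f_{2b}+2C_0b^s,\qquad F_h=f_h-2C_0\sum_{b<h}b^s.$$

Then $f=\sum_{b\le h}F_b$. Set $A_h=1$, and $A_b=b^s$ for $b<h$. If $c_1$ is small enough, then on $\Omega$ every layer satisfies $F_b\ge cA_b$ and $|\nabla^jF_b|\le C'_jA_bb^{-j}$.

**Step 2: a Whitney partition.** Fix $b$ and put $D(y)=\frac1{10}\min\{b,\mathrm{dist}(y,\partial\Omega)\}$, which is $\frac1{10}$-Lipschitz. Choose a maximal family of disjoint balls $B(y_i,D_i/6)$ with $y_i\in\Omega$ and $D_i=D(y_i)$. The balls $B(y_i,D_i/2)$ cover $\Omega$. On $B(y_i,D_i)$ we have $D(y)\asymp D_i$, so these larger balls have bounded overlap.

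Let $\zeta_i^0\ge0$ be a rescaled copy of a fixed smooth bump, equal to one on $B(y_i,D_i/2)$ and supported in $B(y_i,D_i)$. Put $\zeta_i=\zeta_i^0/(\sum_l(\zeta_l^0)^N)^{1/N}$. Then

$$F_b\mathbf 1_\Omega=A_b\sum_i\big(\zeta_i\,(F_b/A_b)^{1/N}\big)^N.$$

By Step 1, each summand satisfies the hypotheses of Lemma B.2 at scale $D_i$, with a common constant $A$. Consequently

$$\mathbb E\,\mathcal E(F_b\mathbf 1_\Omega)\le CA_b\sum_iD_i^d\omega(D_i)\le CA_b\Big(\omega(b)+\int_\Omega\omega(\mathrm{dist}(y,\partial\Omega))\,dy\Big).$$

**Step 3: summation.** On the torus the integral vanishes. Otherwise, Assumption 1(a) and $a\ne2$ bound it by

$$C\varepsilon^2+C\varepsilon^a\sum_{\varepsilon\le D\le1,\ D\text{ dyadic}}D^{2-a}\le C(\varepsilon^2+\varepsilon^a)\le C(\varepsilon^2+\omega(h)).$$

Since $a\ne s+1$, the terms $b^s\omega(b)$ form a non-constant geometric sequence on each side of $b=\varepsilon$. Thus $\sum_{b<h}b^s\omega(b)\le C(\varepsilon^{s+1}+\omega(h))$. Summing over the layers gives

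$$\mathbb E\,\mathcal E(\mu_0)\le C\big(\omega(h)+\varepsilon^{s+1}+\varepsilon^2\big),$$

without the last term on the torus. □

## C THE PILOT

**Proposition C.1.** *For $\mu_0\in\mathcal P$, $\mathbb E\|\tilde\mu-\mu_0\|\le C(n^{-(s+1)/(2s+d)}+n^{-2/d})$. For $\mu_0\in\mathcal P_{\mathbb T}$ the second term is absent.*

*Proof.* Let $\|g\|_\infty\le1$ and $\mathrm{Lip}(g)\le1$. The projection $\Pi_Q$ fixes constants and is bounded on $L^\infty(Q)$ uniformly in $Q$. Hence $|\Pi_Qg-g|\le CD$ on a cube $Q$ of side $D$. Write

$$\tilde\mu(g)-\mu_0(g)=\mu_0(\Pi g-g)+(\mu_n-\mu_0)(\Pi g).$$

**Step 1: bias.** On a leaf $Q\subset\Omega$ of side $D$, the function $\Pi_Qg-g$ is orthogonal to the Taylor polynomial of $f$ of degree $\ell$. The leaf therefore contributes at most $CD^{s+1}|Q|$, and all such leaves contribute at most $Cb_n^{s+1}$.

Any other leaf that meets $\Omega$ contains a point of $\partial\Omega$. By Assumption 1(b), $3Q$ then contains a ball of radius $D/L$ outside $\Omega$. If $D>dL^2\varepsilon$, this ball contains a dyadic cube of side $D'$, so $Q$ is not filled and would have been split. These leaves thus have side at most $C\varepsilon$. By Assumption 1(a), they contribute at most $C\varepsilon^2$.

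**Step 2: few cubes are split.** This step is not needed on the torus. If $Q$ has side $D>\varepsilon$ and $3Q\subset\Omega$, a union bound gives, for every $A>0$,

$$\mathbb P(Q\text{ is not filled})\le C(D/\varepsilon)^{d/2}e^{-c(D/\varepsilon)^{d/2}}\le C_A(\varepsilon/D)^{2A}.\tag{15}$$

Take $A\ge2$ so large that $(\varepsilon/b_n)^A\le C\varepsilon$.

Fix a dyadic $D\in(\varepsilon,b_n]$. For a cube $Q$ of side $D$ that meets $\Omega$, let $p_Q$ be the probability that it appears and is split, and let $\varrho_Q=\mathrm{dist}(Q,\partial\Omega)$. Suppose that $\varrho_Q\ge3\sqrt dD$. Let $Q^*\supset Q$ be the largest dyadic cube of side at most $\min\{b_n,\varrho_Q/(3\sqrt d)\}$. Then $3Q^*\subset\Omega$, and $Q$ can be split only if $Q^*$ is not filled. By (15), $\sqrt{p_Q}\le C\varepsilon+C(\varepsilon/\varrho_Q)^2$.

For $u\ge D$, at most $CuD^{-d}$ of the cubes have $\varrho_Q\le u$. Using $p_Q\le1$ for the cubes with $\varrho_Q<3\sqrt dD$, we get

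$$\sum_Q\sqrt{p_Q}\le CD^{-d}\Big(D+\varepsilon+\sum_{j\ge0}\frac{\varepsilon^2}{2^jD}\Big)\le CD^{1-d}.\tag{16}$$

**Step 3: fluctuation.** Let $Z_Q$ be the supremum of $|(\mu_n-\mu_0)(P\mathbf 1_Q)|$ over the polynomials $P$ of degree at most $\ell$ that are bounded by one on $Q$. Expanding in a rescaled fixed basis gives $\mathbb EZ_Q^2\le C|Q|/n$. Also $Z_Q=0$ if $Q$ misses $\Omega$.

Regard the dyadic cubes of side in $(b_n,1]$ as split, and telescope $\Pi g$ from the unit cubes down to the leaves. On a child $Q'$ of a split cube $Q$ of side $D_Q$, we have $|\Pi_{Q'}g-\Pi_Qg|\le CD_Q$. Hence, uniformly in $g$,

$$|(\mu_n-\mu_0)(\Pi g)|\le C\sum_{D_Q=1}Z_Q+C\sum_{Q\text{ split}}D_Q\sum_{Q'\text{ child of }Q}Z_{Q'}.$$

In expectation, the first sum and the levels $D>b_n$ contribute at most $Cn^{-1/2}\sum_{b_n\le D\le1}D^{1-d/2}\le Cb_n^{s+1}$. This completes the proof on the torus.

By the Cauchy–Schwarz inequality and (16), the remaining levels contribute at most

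$$Cn^{-1/2}\sum_{\varepsilon<D\le b_n}D^{2-d/2}.$$

For $d\ge5$ this is at most $C\varepsilon^2$. For $d=3,4$ it is at most $Cn^{-1/2}\log n\le Cb_n^{s+1}$. □

## D PROOFS OF THEOREMS A AND B

**Proof of Theorem A.** Both $\hat\nu$ and $\mu_0$ are carried by $B(0,L)$, or by the torus, so (1) applies. Insert Propositions 4.1 and C.1 into (5), and use $n^{-(s+1)/d}\le n^{-(s+1)/(2s+d)}$. This gives (i) and (ii). For (iii), the condition $\theta>\theta_*$ lets us choose $\gamma\in(1/d,\gamma_K)$ with $1/d+\theta(\gamma-1/d)\ge r$. The last term of (4) is then at most $n^{-r}$. □

**Proof of Theorem B(i).** We use Assouad's argument. Let $\mu_\tau$, $\tau\in\{\pm1\}^m$, be populations, and let $g_1,\dots,g_m$ be 1-Lipschitz functions with disjoint supports. Suppose that $\mu_\tau(g_j)$ depends only on $\tau_j$, and that its two values differ by $\Delta$. Suppose also that changing one coordinate of $\tau$ changes $\mu_\tau^{\otimes n}$ by at most $1/2$ in total variation distance.

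Every sum $\sum_j\pm g_j$ is 1-Lipschitz, so $W_1(\nu_n,\mu_\tau)\ge\sum_j|\nu_n(g_j)-\mu_\tau(g_j)|$. Averaged over $\tau$, each summand has expectation at least $\Delta/4$. The maximal risk is therefore at least $m\Delta/4$.

*Perturbing the density.* Divide $(0,1)^d$ or $\mathbb T^d$ into $m=b^{-d}$ cubes with corners $y_j$, where $1/b=\lceil n^{1/(2s+d)}\rceil$. Fix a non-zero 1-Lipschitz $\psi\in C_c^\infty((0,1)^d)$ with integral zero, and put

$$f_\tau=1+c_2b^s\sum_j\tau_j\psi\Big(\frac{\cdot-y_j}b\Big),\qquad g_j=b\,\psi\Big(\frac{\cdot-y_j}b\Big).$$

Neighbouring densities have $\chi^2$ divergence at most $Cc_2^2b^{2s+d}\le Cc_2^2/n$. For small $c_2$, the populations lie in the class and the total variation condition holds. Here $\Delta\asymp b^{s+1+d}$, so the risk is at least $cb^{s+1}$.

*Perturbing the domain.* Divide $(0,1)^{d-1}$ into $m=u^{1-d}$ cubes with corners $y'_j$, where $1/u=\lceil n^{1/d}\rceil$. Fix a non-zero $\psi\in C_c^\infty((0,1)^{d-1})$ with integral zero and $|\psi|,|\nabla\psi|\le1/4$. Let $\mu_\tau$ be Lebesgue measure on

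$$\Omega_\tau=\Big\{(y',y_d):y'\in(0,1)^{d-1},\ 0<y_d<1+u\sum_j\tau_j\psi\Big(\frac{y'-y'_j}u\Big)\Big\}.$$

These domains have volume one and are uniformly Lipschitz, so $\mu_\tau\in\mathcal P$ for $L\ge L_0$. Neighbouring product measures differ by at most $nu^d/4\le1/4$ in total variation distance. Above the $j$-th cube there is a ball of radius $cu$ that lies inside $\Omega_\tau$ if $\tau_j=1$ and outside it if $\tau_j=-1$. Let $g_j$ be the distance to the complement of that ball. Then $\Delta\asymp u^{d+1}$, and the risk is at least $cu^2$. □

**Proof of Theorem B(ii).** Put $\kappa=K-1$, $q=d-\kappa$ and $H=(k/n)^{1/d}$. Let $R_i$ be the distance from $X_i$ to its $k$-th nearest neighbour. No point lies in more than $k$ of the open balls $B(X_i,R_i/2)$. Indeed, among the balls that contain a given point, the one with the largest $R_i$ has all the other centres at distance less than $R_i$ from its own. Comparing volumes gives $\sum_iR_i^d\le Ck$, and Hölder's inequality gives $\sum_iR_i^\kappa\le CnH^\kappa$.

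The base $X_i$ has at most $k^\kappa$ admissible simplices, each contained in a $\kappa$-dimensional disc of radius $R_i$. For $u\le H$, the points within distance $u$ of some admissible simplex therefore have $\mu_0$-mass at most

$$Ck^\kappa\sum_i(R_i+u)^\kappa u^q\le Cnk^\kappa H^\kappa u^q=Ck^K(u/H)^q.$$

For $u=cHk^{-K/q}$ with $c$ small, this is at most $1/2$. Every coupling of $\mu_0$ with $\nu$ then moves half of the mass by at least $u$. □

**Proofs of the corollaries.** For Corollary 3.1, take $k=n-1$ in Theorem A(ii) and Theorem B. If $\gamma_K\le(s+1)/(2s+d)$, then $\gamma_K<1/2$, so $\gamma_K=K/(d-K+1)$ and Theorem B(ii) supplies the lower bound. Otherwise, choose $\gamma$ between $(s+1)/(2s+d)$ and $\gamma_K$, and use Theorem B(i).

For Corollary 3.2, recall that for $d\ge3$ the empirical measure of $N$ i.i.d. points in a fixed ball is within $CN^{-1/d}$ of their distribution in expected $W_1$ (Fournier & Guillin, 2015). By convexity, the expected error of the pooled sample is at most

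$$C\frac nNn^{-1/d}+CN^{-1/d}+\mathbb EW_1(\hat\nu,\mu_0).$$

Since $N\ge n^{dr}$ and $r\ge1/d$, each term is at most $Cn^{-r}$. Finally, $dr\le2$. □
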